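# An Initial Layer in Minimizers of the Discretized Backward Measurability Loss: Limiting Bias and a Criterion for Non-Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward measurability loss (BML) of Wang, Ni and Li turns a coupled forward-backward stochastic differential equation into an optimization problem. We ask which initial value of the control process $Z$ is returned when the time-discretized BML is minimized exactly and the step size tends to zero. We treat smooth, uniformly elliptic equations with a smooth decoupling field, under the usual bound on the dependence of the diffusion on $Z$. Trial functions are chosen separately at each time step.

Over bounded classes of smooth trial functions that contain the exact feedbacks, the minimizers converge in the usual norms at every order below $1/2$. At each fixed step, however, their control approaches the set of minimizers of an explicit finite-dimensional function, and this set can exclude the true value. For linear coupling through the drift and a large enough class, the limiting bias at step $k$ is an explicit constant divided by $k+1$.

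Over unrestricted feedback functions, we give a second-order condition under which the minimizing forward processes do not converge to the solution, although the loss tends to zero. The condition holds for an equation whose Picard operator is a contraction. Weighting the initial residual by the number of steps removes both defects.

## I. Introduction

Forward-backward stochastic differential equations (FBSDEs) describe optimal controls, prices and hedging strategies. A solution consists of a state $X$, a value $Y$ and a control process $Z$. The initial value $Z_0$ has particular practical importance, because it determines the action or the hedge to be applied now.

High-dimensional FBSDEs are often solved by minimizing a residual, as in the deep BSDE method [2]. Such methods are supported by a posteriori estimates, first for decoupled equations [3] and then for increasingly general coupled ones [4]–[8]. These estimates measure the error of $Z$ after integration in time, so they do not identify the limit of the computed $Z_0$.

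This paper concerns the BML of Wang, Ni and Li [1], [9], which averages the squared backward residual over its starting time. In [1], the continuous-time BML is shown to equal the squared fixed-point residual of the Picard operator. The solver proposed there minimizes an Euler discretization of the BML over feedback functions for $Y$ and $Z$. The effect of this discretization is left open.

We ask: *if expectations and optimization are exact, which $Z_0$ does this solver return as the grid is refined?*

The answer depends on two features of the discretized loss. An error in $Z$ at step $k$ appears only in the $k+1$ residuals that start no later than that step, so early errors are cheap. The Euler scheme also leaves a residual that the exact feedbacks do not remove, and its size depends on where the forward process travels. If $Z$ enters the forward equation, the optimizer can use the early steps to steer toward states where this residual is smaller. The cost and the gain are of the same order in the step size.

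*Contributions.* All results are proved under Assumption 1 below, in any dimension and on any horizon, for trial functions chosen separately at each step.

First, over bounded smooth trial classes, we identify the limit of the computed control at every fixed step (Theorem 6). It can be wrong even on arbitrarily short horizons, while the usual errors tend to zero at almost order $1/2$ (Theorem 5).

Second, over unrestricted feedback functions, we give a condition under which the forward process fails to converge to the solution (Theorem 9). An example satisfying the contraction hypotheses of [1] meets this condition.

Third, we show that changing one weight in the loss restores convergence in both settings.

*Organization.* Section II fixes the equation and the discrete objective. Section III proves the main results. Section IV compares them with earlier work and gives three examples. Section V lists what remains open, and the appendix proves the auxiliary estimates.

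## II. Preliminaries

This section sets up the continuous problem, its discretization and the trial classes.

### A. Notation

1. $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and $D$ is the derivative in $x$.
2. $C_b^i$ is the space of functions with bounded continuous derivatives up to order $i$. A family is *bounded in $C_b^\infty$* if it is bounded in every $C_b^i$.
3. $W$ is a $d$-dimensional Brownian motion. For a large integer $H$, put $h=T/H$, $t_k=kh$, $\Delta W_k=W_{t_{k+1}}-W_{t_k}$ and $G_k=\Delta W_k/\sqrt h$. Conditional expectation at time $t_k$ is written $\mathbb E_k$.
4. Constants may depend on the equation and on the trial class. They do not depend on $H$, the time index or the particular trial solution.
5. For nonnegative quantities, $A\prec B$ means that for all $\varepsilon,M>0$ there is $C$ with $A\le Ch^{-\varepsilon}B+Ch^M$.

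### B. The FBSDE and Its Decoupling Field

We consider
$$
\begin{aligned}
X_t&=x_0+\int_0^t b(s,X_s,Y_s,Z_s)\,ds+\int_0^t\sigma(s,X_s,Y_s,Z_s)\,dW_s,\\
Y_t&=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\,ds-\int_t^T Z_s\,dW_s,
\end{aligned}\tag{1}
$$
with values in $\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times d}$.

**Assumption 1 (Standing Assumption).**

(a) The coefficients $b,\sigma,f$ are deterministic and smooth. Each of their partial derivatives of order at least one is bounded, and so are their values at $y=0$, $z=0$. Moreover, $\sigma\sigma^\top\ge c_0I$ for some $c_0>0$.

(b) There are $u,v\in C_b^\infty([0,T]\times\mathbb R^n)$ such that
$$
\partial_tu+\bar{\mathcal A}u+\bar f=0,\qquad v=Du\,\bar\sigma,\qquad u(T,\cdot)=g.\tag{2}
$$
A bar denotes evaluation at $(t,x,u(t,x),v(t,x))$, and $\bar{\mathcal A}$ is the generator with drift $\bar b$ and diffusion $\bar\sigma$.

(c) $L_0L_u<1$, where $L_0$ is the Lipschitz constant of $\sigma$ in $z$ and $L_u$ is that of $u$ in $x$.

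Condition (c) is standard for decoupling fields [10], [11]. It is automatic when $\sigma$ does not depend on $z$.

Let $X^{t,x}$ be the diffusion with generator $\bar{\mathcal A}$ started from $(t,x)$. The true solution is $X^*=X^{0,x_0}$, $Y_t^*=u(t,X_t^*)$ and $Z_t^*=v(t,X_t^*)$. Our results are expressed through
$$
q=\frac12\sum_{\alpha=1}^m|\bar\sigma^\top D^2u^\alpha\,\bar\sigma|^2,
\qquad
J(x)=\mathbb E\int_0^T t\,q(t,X_t^{0,x})\,dt.\tag{3}
$$
We omit the sum over components from now on.

### C. The Discretized BML

A *trial solution* consists of Borel functions $(y_k)_{0\le k\le H}$ and $(z_k)_{0\le k<H}$ on $\mathbb R^n$ of at most linear growth. Put $b_k(x)=b(t_k,x,y_k(x),z_k(x))$, and define $\sigma_k,f_k$ likewise. In random expressions, a function with subscript $k$ is evaluated at $X_k$. The forward process and the residuals are
$$
\begin{aligned}
X_{k+1}&=X_k+hb_k+\sigma_k\Delta W_k,\qquad X_0=x_0,\\
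R_i&=y_i-g(X_H)-\sum_{k=i}^{H-1}(hf_k-z_k\Delta W_k).
\end{aligned}\tag{4}
$$
For a weight $w\in[1,H]$, define
$$
S=w\,\mathbb E|R_0|^2+\sum_{i=1}^H\mathbb E|R_i|^2.\tag{5}
$$
With a uniformly sampled time instant, the objective of [1, Algorithm 1] is $S/(H+1)$ with $w=1$.

The *reference trial* is $y_k=u_k:=u(t_k,\cdot)$, $z_k=v_k:=v(t_k,\cdot)$.

**Definition 1 (Smooth Trial Class).** Fix sets $\mathcal Y$ and $\mathcal Z$ that are bounded in $C_b^\infty$ and contain $u(t,\cdot)$ and $v(t,\cdot)$, respectively, for every $t$. The class $\mathcal T_H$ consists of all trial solutions with $y_k\in\mathcal Y$ and $z_k\in\mathcal Z$ for every $k$. A sequence of trial solutions in $\mathcal T_H$ is *minimizing* if
$$S\le\inf_{\mathcal T_H}S+o(h)\qquad\text{as }H\to\infty.$$

Exact minimizers form a minimizing sequence whenever they exist.

## III. Main Results

Assumption 1 is in force throughout. We first split the loss into a Picard residual and a remainder, and then determine how minimizers balance the two.

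### A. The Discretized BML and Its Picard Interpretation

Let $P_k\psi(x)=\mathbb E\psi(x+hb_k(x)+\sigma_k(x)\Delta W_k)$. The discrete Picard image $(U,Z)$ of a trial solution is defined by
$$
U_H=g,\qquad U_k=P_kU_{k+1}+hf_k,\qquad
Z_k(x)=h^{-1}\mathbb E[U_{k+1}\Delta W_k^\top\mid X_k=x].
$$
Put $a_k=y_k-U_k$ and $r_k=z_k-Z_k$. Define also
$$
N_k=U_{k+1}-\mathbb E_kU_{k+1}-Z_k\Delta W_k,\qquad
q_k(x)=h^{-2}\mathbb E[|N_k|^2\mid X_k=x],
$$
and set $\mu_k=r_k\Delta W_k-N_k$ and $\omega_k=(k+w)h$. Note that $h\le\omega_k\le2T$.

**Lemma 1 (Discrete Picard Interpretation).** *For every trial solution,*
$$
S=w|a_0|^2+\sum_{k=1}^H\mathbb E|a_k|^2+\sum_{k<H}(k+w)\mathbb E|\mu_k|^2
=\mathcal E+h\sum_{k<H}\omega_k\mathbb Eq_k,\tag{6}
$$
*where*
$$\mathcal E=w|a_0|^2+\sum_{k=1}^H\mathbb E|a_k|^2+\sum_{k<H}\omega_k\mathbb E|r_k|^2.$$

*Proof.* Telescoping gives $R_i=a_i+\sum_{k\ge i}\mu_k$, and the $\mu_k$ are martingale differences. This proves the first equality. Since $\mathbb E_k[N_k\Delta W_k^\top]=0$, we have $\mathbb E_k|\mu_k|^2=h|r_k|^2+h^2q_k$, which proves the second. ∎

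The term $\mathcal E$ is the discrete form of the Picard residual in [1, Theorem 1]. The last sum in (6) has no counterpart in continuous time.

To compare a trial solution with the true feedbacks, put
$$
\delta_k=U_k-u_k,\qquad e_k=|y_k-u_k|+|z_k-v_k|,\qquad \rho_k=|a_k|+|r_k|+h,
$$
$$
\phi_k=h^{-1}(P_ku_{k+1}-u_k)+f_k,\qquad
\nu_k=z_k\Delta W_k-(u_{k+1}-\mathbb E_ku_{k+1}).
$$
Then $\delta_H=0$ and $\delta_k=P_k\delta_{k+1}+h\phi_k$.

**Lemma 2 (Consistency and Stability).** *For every trial solution and every $k<H$,*
$$
|\phi_k|\le C(h+e_k+e_k^2),\qquad \mathbb E_k|\nu_k|^2\le C(he_k^2+h^2),\tag{7}
$$
$$
\mathbb E|\delta_k|^2+h\sum_{j=k}^{H-1}\mathbb Ee_j^2\le Ch\sum_{j=k}^{H-1}\mathbb E\rho_j^2.\tag{8}
$$

*Proof.* See Appendix A. ∎

### B. Error Bounds for Minimizers

Two further lemmas hold in the smooth class. Let $\mathcal A_k$ be the generator with drift $b_k$ and diffusion $\sigma_k$.

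**Lemma 3 (Regularity).** *The following hold uniformly over $\mathcal T_H$.*

*(i) The operators $P_k\cdots P_{j-1}$ are bounded on each $C_b^i$. For $\psi$ in a bounded subset of $C_b^\infty$, we have $P_k\psi=\psi+h\mathcal A_k\psi+O(h^2)$ in each $C_b^i$.*

*(ii) The functions $U_k,Z_k,q_k$ are bounded in $C_b^\infty$, and $U_{k+1}-U_k=O(h)$ in $C_b^2$. Uniformly in $x$,*
$$
Z_k=DU_k\,\sigma_k+O(h),\qquad q_k=\tfrac12|\sigma_k^\top D^2U_k\,\sigma_k|^2+O(h).\tag{9}
$$

*(iii) For the reference trial, $a_k$, $r_k$ and $q_k-q(t_k,\cdot)$ are $O(h)$, uniformly in $x$.*

*Proof.* See Appendix B. ∎

The next lemma turns smallness along the simulated paths into smallness of derivatives along those paths.

**Lemma 4 (An Inverse Inequality).** *For each $i\ge1$,*
$$\mathbb E|D^i\psi(X_j)|\prec t_j^{-i/2}\,\mathbb E|\psi(X_j)|,$$
*uniformly over $\mathcal T_H$, over $1\le j\le H$, and over $\psi$ in a bounded subset of $C_b^\infty$.*

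*Proof.* See Appendix C. ∎

**Theorem 5 (Error Bounds for Minimizers).** *Let $w\in[1,H]$, possibly depending on $H$. For a minimizing sequence in $\mathcal T_H$ and every $\varepsilon>0$, there is $C$ such that, for all $k$,*
$$
\mathbb E|X_k-X^*_{t_k}|^2+\mathbb E|y_k-Y^*_{t_k}|^2\le Ch^{1-\varepsilon},
\qquad
\mathbb E|z_k-Z^*_{t_k}|^2\le\frac{Ch^{-\varepsilon}}{k+w}.\tag{10}
$$
*In particular, $h\sum_k\mathbb E|z_k-Z^*_{t_k}|^2\prec h$. If $w=H$, then $\max_k\mathbb E|z_k-Z^*_{t_k}|^2\prec h$.*

*Proof.* Let
$$V(t,x)=\mathbb E\int_t^T(s+wh)\,q(s,X_s^{t,x})\,ds,\qquad V_k=V(t_k,\cdot).$$
These functions are bounded in $C_b^\infty$, and $\partial_tV+\bar{\mathcal A}V=-(t+wh)q$. Put $\chi_k=h\omega_kq_k+P_kV_{k+1}-V_k$. Telescoping in (6) gives
$$
S=V_0(x_0)+\mathcal E+\sum_{k<H}\mathbb E\chi_k.\tag{11}
$$
By Lemma 3(i),
$$
\chi_k=h\omega_k\big(q_k-q(t_k,\cdot)\big)+h(\mathcal A_k-\bar{\mathcal A})V_k+O(h^2).\tag{12}
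$$
Hence (9) gives
$$|\chi_k|\le Ch\,(e_k+|D^2\delta_k|+h).$$

Sum (8) over $k$, counting $k=0$ with weight $w$. Since $y_k-u_k=a_k+\delta_k$, we obtain
$$
\sum_{k\le H}\mathbb E|y_k-u_k|^2+\sum_{k<H}\omega_k\mathbb Ee_k^2\le C(\mathcal E+h).\tag{13}
$$
Put $\eta=\sqrt{h(\mathcal E+h)}$, so that $\eta\ge h$. Because $\sum_k\omega_k^{-1}\le Ch^{-1}\log H$, the Cauchy–Schwarz inequality and (13) give $h\sum_k\|e_k\|_2\prec\eta$.

The $e_k$ are bounded in $\mathcal T_H$. The recursion for $\delta_k$ and (7) therefore give $\max_k\|\delta_k\|_2\prec\eta$. By Lemma 4, $\mathbb E|D^2\delta_k|\prec\eta/t_k$ for $k\ge1$. As $\chi_0=O(h)$, it follows that
$$\sum_{k<H}\mathbb E|\chi_k|\prec\eta.$$

For the reference trial, Lemma 3(iii) and (12) give $\mathcal E=O(h)$ and $\chi_k=O(h^2)$. A minimizing sequence therefore satisfies $S\le V_0(x_0)+Ch$. By (11), $\mathcal E+h\prec\eta$, and hence $\mathcal E\prec h$. Collecting the estimates,
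$$
\mathcal E+\sum_k\mathbb E|\chi_k|+\sum_k\mathbb E|y_k-u_k|^2+\sum_k\omega_k\mathbb Ee_k^2+\max_k\|\delta_k\|_2\prec h.\tag{14}
$$

Finally, $X$ is an Euler scheme for $X^*$ with coefficient errors $O(e_k)$. Gronwall's inequality gives
$$\max_k\mathbb E|X_k-X^*_{t_k}|^2\le Ch+Ch\sum_k\mathbb Ee_k^2\prec h.$$
The remaining bounds follow from (14) and the Lipschitz continuity of $u$ and $v$. ∎

For $w=1$, the bound (10) gives no convergence of $z_k$ at a fixed step $k$. We now compute what happens there.

### C. The Initial Layer

Freeze the forward coefficients at the initial point:
$$\beta(z)=b(0,x_0,Y_0^*,z),\qquad\gamma(z)=\sigma(0,x_0,Y_0^*,z).$$
Define
$$
\begin{aligned}
\Lambda(z)&=DJ(x_0)\beta(z)+\tfrac12\operatorname{tr}\big(\gamma(z)^\top D^2J(x_0)\gamma(z)\big),\\
\Psi_k(z)&=(k+w)\,|z-Du(0,x_0)\gamma(z)|^2+\Lambda(z).
\end{aligned}\tag{15}
$$
The first term of $\Psi_k$ is the cost of using the value $z$ at step $k$. The second is the resulting change in the future discretization residual. Let $K$ be the closure of $\{\zeta(x_0):\zeta\in\mathcal Z\}$.

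**Theorem 6 (The Initial Layer).** *Fix $w\ge1$ and $k\ge0$. Along a minimizing sequence in $\mathcal T_H$, every accumulation point of $z_k(x_0)$ minimizes $\Psi_k$ over $K$.*

*Proof.* Fix $\zeta\in\mathcal Z$. Put $\ell=\lceil h^{-1/8}\rceil$ and $\tau=t_\ell$, so $\tau$ is of order $h^{7/8}$. Form a competitor in $\mathcal T_H$ by setting
$$z_k'=\zeta,\qquad y_j'=u_j\quad(j<\ell),$$
and keeping all other trial functions. Primes denote its associated objects, and both schemes use the same Brownian increments. We write $O_*(\alpha)$ for a random variable bounded by $C_p\alpha$ in every $L^p$, $p<\infty$. We compare $S'$ and $S$ using (11).

*Step 1: comparison at step $\ell$.* For $j\le\ell$, both $X_j$ and $X_j'$ equal $x_0+O_*(\sqrt\tau)$. By (14), $\mathbb E|y_j-u_j|\le C\sqrt\tau$. Lipschitz continuity then gives $|(y_j-u_j)(x_0)|\le C\sqrt\tau$, and so $(y_j-u_j)(X_j)=O_*(\sqrt\tau)$.

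Evaluated at $X_j$, the coefficients of the two schemes thus differ by $O_*(\sqrt\tau)$ for $j\ne k$ and by $O(1)$ for $j=k$. The Burkholder and Gronwall inequalities give
$$X_\ell'-X_\ell=O_*(\sqrt h+\tau)=O_*(\sqrt h).$$

Let $\psi$ range over a bounded subset of $C_b^\infty$. Splitting on the event $|X'_\ell-X_\ell|\le h^{1/2-\varepsilon}$ and using Lemma 4, we get
$$
\mathbb E\big[|D^i\psi(X_\ell)|\,|X_\ell'-X_\ell|^i\big]\prec\ell^{-i/2}\,\mathbb E|\psi(X_\ell)|.
$$
A Taylor expansion of order five therefore yields
$$
\mathbb E|\psi(X_\ell')-\psi(X_\ell)|\prec h^{1/16}\,\mathbb E|\psi(X_\ell)|+h^3.\tag{16}
$$

*Step 2: the steps $j\ge\ell$.* The functions $a_j,r_j,\chi_j$ and the operators $P_j$ are the same for both trial solutions. With $r_H=\chi_H=0$, put
$$
\psi=h\sum_{j=\ell}^HP_\ell\cdots P_{j-1}\big(|a_j|^2+\omega_j|r_j|^2+\chi_j\big).
$$
This function is bounded in $C_b^\infty$ by Lemma 3, and $\mathbb E|\psi(X_\ell)|\prec h^2$ by (14). These steps contribute $h^{-1}\mathbb E[\psi(X_\ell')-\psi(X_\ell)]$ to $S'-S$. By (16), this contribution is $o(h)$.

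*Step 3: the steps $j<\ell$.* Since $\phi'_j$ is bounded,
$$a_j'(X_j')=-\delta_j'(X_j')=-\mathbb E_j\delta_\ell(X_\ell')+O(\tau).$$
Applying (16) to $|\delta_\ell|^2$ and using (14) gives $\mathbb E|\delta_\ell(X_\ell')|^2\prec h^2$. Hence
$$\sum_{j<\ell}\mathbb E|a_j'(X'_j)|^2\le C\ell\tau^2=o(h).$$
The corresponding terms of $S$ are nonnegative.

By Lemma 4 and (14), $\mathbb E|D\delta_\ell|\prec h/\sqrt\tau$. It follows that $DU_\ell(x_0)=Du(0,x_0)+O(\sqrt\tau)$. Moreover, in $C_b^2$, both $U_j$ and $U_j'$ equal $U_\ell+O(\tau)$, and $V_j=J+O(\tau)$. Writing $\zeta_j=z_j(x_0)$, we obtain from (9), (12) and Step 1 that
$$
\begin{aligned}
r_j&=\zeta_j-Du(0,x_0)\gamma(\zeta_j)+O_*(\sqrt\tau),\\
\chi_j&=h\big(\Lambda(\zeta_j)-\Lambda(Z_0^*)\big)+O_*(h\sqrt\tau).
\end{aligned}
$$
Consequently,
$$
\omega_j\mathbb E|r_j|^2+\mathbb E\chi_j=h\big(\Psi_j(\zeta_j)-\Lambda(Z_0^*)\big)+O(\ell h\sqrt\tau).
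$$
The same formula holds for the competitor. In the difference, the leading terms cancel except at $j=k$, and the errors sum to $O(\ell^2h\sqrt\tau)=o(h)$.

Together, the three steps give
$$
S'-S\le h\big(\Psi_k(\zeta(x_0))-\Psi_k(z_k(x_0))\big)+o(h).
$$
Since $S\le S'+o(h)$, we have $\limsup_H\Psi_k(z_k(x_0))\le\Psi_k(\zeta(x_0))$. The claim follows because $\zeta\in\mathcal Z$ is arbitrary and $\Psi_k$ is continuous. ∎

**Corollary 7 (Limiting Bias).** *In the setting of Theorem 6, the following hold for every fixed $k$.*

*(i) If $b$ and $\sigma$ do not depend on $z$, then $z_k(x_0)\to Z_0^*$.*

*(ii) If $Z_0^*$ is interior to $K$ and $\nabla_z\Lambda(Z_0^*)\ne0$, then $\liminf_H|z_k(x_0)-Z_0^*|>0$.*

*(iii) If $\gamma$ is constant and $\beta(z)=\beta(0)+Bz$ for a linear map $B$ with adjoint $B^*$, then*
$$
z_k(x_0)\longrightarrow Z_0^*-\frac{B^*\nabla J(x_0)}{2(k+w)},\tag{17}
$$
*provided that this point belongs to $K$.*

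*Proof.* By (2), $Z_0^*=Du(0,x_0)\gamma(Z_0^*)$. Hence $\nabla_z\Psi_k(Z_0^*)=\nabla_z\Lambda(Z_0^*)$, which proves (ii). In case (iii), $\Psi_k(z)$ equals $(k+w)|z-Z_0^*|^2+\langle B^*\nabla J(x_0),z\rangle$ up to a constant. This gives (17), and (i) is the case $B=0$. ∎

### D. Non-Convergence over Unrestricted Trial Solutions

If $\sigma$ grows linearly in $z$, then $\Psi_0$ may be unbounded below. A value $z_0$ of order $h^{-1/2}$ then moves the state by a fixed amount in one step. To show that minimizers must leave the true solution, we need a lower bound valid for feedback functions with no regularity.

**Proposition 8 (A Lower Bound for All Trial Solutions).** *Let $w=1$. Every sequence of trial solutions with bounded $S$ satisfies*
$$S\ge h\sum_{k<H}t_k\,\mathbb Eq(t_k,X_k)-o(1).$$

*Proof.* See Appendix D. ∎

**Theorem 9 (A Criterion for Non-Convergence).** *Let $w=1$. Suppose that for some $\zeta\in\mathbb R^{m\times d}$ the limit $\Sigma=\lim_{s\to\infty}\gamma(s\zeta)/s$ exists and*
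$$
|\zeta-Du(0,x_0)\Sigma|^2+\tfrac12\operatorname{tr}\big(\Sigma^\top D^2J(x_0)\Sigma\big)<0.\tag{18}
$$
*Consider any sequence with $S\le\inf S+o(1)$, where the infimum is over all trial solutions. Then $S/(H+1)=O(h)$, but*
$$
\limsup_{H\to\infty}\ h\sum_{k<H}t_k\,\mathbb Eq(t_k,X_k)<\int_0^Tt\,\mathbb Eq(t,X_t^*)\,dt.\tag{19}
$$
*In particular, no subsequence of the piecewise constant forward processes converges to $X^*$ in $dt\otimes d\mathbb P$-measure.*

*Proof.* Fix $\lambda>0$ and put $\xi=x_0+\lambda\Sigma G_0$. Take
$$y_0=\mathbb Eu(0,\xi),\qquad z_0=\lambda\zeta/\sqrt h,$$
and use the reference trial for $k\ge1$. Then $hb_0$ and $hf_0$ are $O(\sqrt h)$, and $\sqrt h\,\sigma_0\to\lambda\Sigma$. Hence $\|X_1-\xi\|_2\to0$.

By Lemma 3(iii), $U_1=u_1+O(h)$, so $a_0\to0$. Telescoping as in (11) shows that the steps $k\ge1$ contribute $\mathbb EV_1(X_1)+O(h)$ to $S$. The first expression in (6) now gives
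$$
S\longrightarrow\mathbb E\big|\lambda\zeta G_0-u(0,\xi)+\mathbb Eu(0,\xi)\big|^2+\mathbb EJ(\xi).
$$
By Taylor's formula, this limit is $J(x_0)+\lambda^2\Theta+O(\lambda^3)$, where $\Theta$ is the left side of (18). Choosing $\lambda$ small gives $\limsup_H\inf S<J(x_0)$.

Proposition 8 now yields (19). The last assertion follows because $q$ is bounded and continuous. ∎

*Remark 1.* The weight $w=H$ also removes this failure. The reference trial still has bounded $S$, and (6) and (8) give $h\sum_k\mathbb Ee_k^2\le Ch(S+1)$ for every trial solution. The last paragraph of the proof of Theorem 5 then applies. Every sequence with bounded $S$ has mean-square error $O(h)$, uniformly in time for $X$ and after time integration for $(Y,Z)$.

## IV. Consequences for the Optimization-Based Solver

### A. Relation to Existing Methods

**Relation to the continuous-time BML [1], [9].** In continuous time, the true solution has zero loss and is an exact minimizer. Theorems 6 and 9 show that discrete minimizers need not recover it. This does not contradict [1, Theorem 5], which concerns subsequences already known to converge in the standard norm.

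**Relation to a posteriori estimates [3]–[8].** Bender and Flierl [7] treat the deep BSDE loss with strong $Z$-coupling in the drift and a diffusion independent of $Z$. Zhang [8] treats the fully coupled conditional Euler scheme under a contraction condition. That scheme is the equation $\mathcal E=0$, and his indicator contains the orthogonal increments $N_k$. These works bound errors integrated in time for $Z$. Theorem 6 instead identifies pointwise limits of minimizers, which requires comparing values of the normalized loss to accuracy $o(h^2)$.

**Relation to known discretization biases [12]–[15].** The function $q$ is the familiar variance rate of discrete hedging errors [12]. Park and Tu [13] find the same Hessian term at leading order in the one-step Euler loss, and Jia and Zhou [14] identify a quadratic-variation bias in mean-square temporal differences. Those biases arise with a fixed forward process and persist in the limiting objective. For the BML, the extra term vanishes in the limiting objective and biases the minimizers through the forward coupling.

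The observation that an optimizer may steer $X$ through $Z$ to reduce a residual is due to Andersson, Andersson and Oosterlee [15], who studied it numerically for the deep BSDE method. To our knowledge, the limit problem (15), the profile (17) and the criterion (18) are new.

### B. Analytical Examples

We take $w=1$. In the first two examples, $\mathcal Z$ is chosen large enough that $K$ contains the stated limits.

**Example 1 (A Bias in Closed Form).** Let $n=m=d=1$ and
$$b=\lambda(z-\cos x),\qquad\sigma=1,\qquad f=y/2,\qquad g(x)=\sin x.$$
For every $\lambda$, we have $u=\sin x$, $v=\cos x$ and $X^*=x_0+W$. Hence
$$J(x)=\frac14\int_0^Tt\,(1-e^{-2t}\cos2x)\,dt,$$
and (17) gives
$$
z_k(x_0)\longrightarrow\cos x_0-\frac{\lambda\big(1-(1+2T)e^{-2T}\big)}{16(k+1)}\sin2x_0.
$$
If $\sin2x_0\ne0$, the limit of the computed $Z_0$ takes every real value as $\lambda$ varies, although the true solution does not depend on $\lambda$.

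**Example 2 (A Stochastic Control Problem).** Let $g\in C_b^\infty(\mathbb R^n)$. Consider minimizing $\mathbb E[g(X_T)+\frac12\int_0^T|\alpha_t|^2dt]$ subject to $dX_t=\alpha_tdt+dW_t$. The value function is $u(t,x)=-\log\mathbb Ee^{-g(x+W_{T-t})}$.

It has a decoupled representation with $b=0$ and $f=-|z|^2/2$, of the type used in [1]. It also has a coupled representation along the optimal path, with $b=-z^\top$ and $f=|z|^2/2$. After truncating $f$ outside the range of $\mathcal Z$, both satisfy Assumption 1.

For the decoupled representation, $z_0(x_0)^\top\to\nabla u(0,x_0)$. For the coupled one,
$$z_k(x_0)^\top\longrightarrow\nabla u(0,x_0)+\frac{\nabla J(x_0)}{2(k+1)}.$$
As $T\to0$, we have $\nabla J=\frac{T^2}{4}\nabla|D^2g|^2+O(T^3)$. Thus the coupled solver returns a wrong initial action for all small $T$, whenever $x_0$ is not a critical point of $|D^2g|^2$.

**Example 3 (Non-Convergence under a Contraction).** Let $n=m=d=1$, $T=1$, $x_0=0$, $b=f=0$ and $L_0=1-\varepsilon$. Choose a smooth $\sigma=\sigma(z)$ with
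$$\sigma=1\text{ on }(-\infty,1],\qquad0\le\sigma'\le L_0,\qquad\sigma'=L_0\text{ on }[2,\infty).$$
Let $\theta:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to one near zero. Choose $g$ with
$$g'(x)=\theta(x/R)\big(1-e^{-x^2/(2\varepsilon^2)}\big).$$
Since $0\le g'\le1$, Assumption 1 holds with $u(t,x)=\mathbb Eg(x+W_{1-t})$, $v=u_x$ and $X^*=W$.

First compute with $\theta\equiv1$. Writing $s=\varepsilon^2+1-t$, we have
$$
u_x=1-\varepsilon s^{-1/2}e^{-x^2/(2s)},\qquad q=\tfrac12\varepsilon^2x^2s^{-3}e^{-x^2/s}.
$$
Gaussian integration gives
$$
J''(0)=\int_0^1\frac{\mathbb E[q(t,W_t)(W_t^2-t)]}{t}\,dt
=\varepsilon^2\int_0^1\frac{t(s-t)}{s^{3/2}(s+2t)^{5/2}}\,dt
=-2^{-3/2}\varepsilon+O(\varepsilon^2).
$$
Take $\zeta=1$, so that $\Sigma=L_0$. Since $1-L_0u_x(0,0)=O(\varepsilon)$, the left side of (18) is $-2^{-5/2}\varepsilon+O(\varepsilon^2)$. Fix $\varepsilon$ small enough that this is negative. By bounded convergence, it remains negative with the cutoff for large $R$.

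Theorem 9 therefore applies. The values $y_k$ fail to converge to $Y^*$ as well, because $u(t,\cdot)$ is strictly increasing for $t<1$ and $y_k-u_k\to0$ in measure by (20) below.

Replacing $g$ by $\sqrt T\,g(\cdot/\sqrt T)$ moves the example to any horizon $T$. This changes neither (18) nor the Lipschitz constants, whose product $L_0L_g$ is less than one. The example thus satisfies the contraction hypotheses of [1].

## V. Conclusion and Future Directions

Discretization adds a state-dependent residual to the BML, and the loss makes it cheap to influence that residual during the first steps. Under Assumption 1, this produces the initial layer (15) in bounded smooth trial classes. Under condition (18), it prevents convergence of unrestricted minimizers. The weight $w=H$ removes both effects.

The results concern exact expectations, nearly exact optimization and trial functions chosen separately at each step. They do not describe stochastic gradient iterates, or networks whose modulus of continuity in time is bounded independently of the grid. We have not identified the limits of the minimizers in Theorem 9, nor decided whether (18) is necessary for their failure. Degenerate diffusions also remain open.

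## VI. Appendix

### A. Proof of Lemma 2

*Consistency.* At a point $x$ where $e_k(x)=0$, (7) follows from Taylor's formula and (2). In general, the Euler step from $x$ ends at $\bar x+\eta$, where $\bar x$ is the endpoint of the reference step and
$$\eta=h\hat b+\hat\sigma\Delta W_k,\qquad|\hat b|+|\hat\sigma|\le Ce_k.$$
We have $|u_{k+1}(\bar x+\eta)-u_{k+1}(\bar x)|\le C|\eta|$, which gives the bound for $\nu_k$. We also have
$$
|u_{k+1}(\bar x+\eta)-u_{k+1}(\bar x)-Du_{k+1}(x)\eta|\le C|\eta|\big(|\eta|+|\bar x-x|\big).
$$
Taking expectations gives the bound for $\phi_k$.

*Stability.* We use the usual patching argument for decoupling fields [10], [11]. Consider a block $i\le j<i'$ of duration at most $\vartheta\le1$. Let $\bar X$ be the reference scheme started from $\bar X_i=X_i$, and put
$$
\hat X_j=X_j-\bar X_j,\qquad\hat Y_j=U_j(X_j)-u_j(\bar X_j),\qquad\hat Z_j=z_j(X_j)-v_j(\bar X_j).
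$$
The differences between the coefficients of the two schemes satisfy
$$
\begin{aligned}
|\hat b_j|+|\hat f_j|&\le C(|\hat X_j|+|\hat Y_j|+|\hat Z_j|+\rho_j),\\
|\hat\sigma_j|&\le L_0|\hat Z_j|+C(|\hat X_j|+|\hat Y_j|+\rho_j).
\end{aligned}
$$
By (7) for the reference scheme and Gaussian integration by parts,
$$
\hat Y_j=\mathbb E_j\hat Y_{j+1}+h\hat f_j+O(h^2),\qquad
h^{-1}\mathbb E_j[\hat Y_{j+1}\Delta W_j^\top]=\hat Z_j-r_j+O(h).
$$
Moreover, $|\hat Y_{i'}|\le L_u|\hat X_{i'}|+|\delta_{i'}|$.

With maxima over $i\le j\le i'$ and sums over the block, define
$$
\mathsf x=\max_j\|\hat X_j\|_2,\qquad\mathsf y=\max_j\|\hat Y_j\|_2,\qquad\mathsf z=\Big(h\sum_j\mathbb E|\hat Z_j|^2\Big)^{1/2}.
$$
Put $\mathsf s=\mathsf x+\mathsf y+\mathsf z$ and $\mathsf d=\|\delta_{i'}\|_2+(h\sum_j\mathbb E\rho_j^2)^{1/2}$. The Itô isometry, conditional Jensen and Bessel's inequality give
$$
\mathsf x\le L_0\mathsf z+C\sqrt\vartheta\,\mathsf s+C\mathsf d,\qquad
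\max(\mathsf y,\mathsf z)\le L_u\mathsf x+C\sqrt\vartheta\,\mathsf s+C\mathsf d.
$$
Since $L_0L_u<1$, a small fixed $\vartheta$ yields $\mathsf s\le C\mathsf d$.

Now $\delta_i=\hat Y_i$ and $e_j\le C(|\hat X_j|+|\hat Y_j|+|\hat Z_j|+\rho_j)$. Hence $\mathbb E|\delta_i|^2+h\sum_j\mathbb Ee_j^2\le C\mathsf d^2$. Backward induction from $\delta_H=0$ over a bounded number of blocks proves (8). ∎

### B. Proof of Lemma 3

These are weak-error estimates of the type used in [16].

(i) The coefficients $b_k,\sigma_k$ are bounded in $C_b^\infty$. Differentiate the Euler recursion with respect to its starting point. The Burkholder and Gronwall inequalities bound all moments of the derivatives of each positive order, and the chain rule gives the operator bounds. The expansion is Taylor's formula with integral remainder for $s\mapsto\mathbb E\psi(x+sb_k(x)+\sigma_k(x)W_s)$.

(ii) By (i), the functions
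$$U_k=P_k\cdots P_{H-1}g+h\sum_{j=k}^{H-1}P_k\cdots P_{j-1}f_j$$
are bounded in $C_b^\infty$, and $U_{k+1}-U_k=O(h)$ in $C_b^2$. Gaussian integration by parts gives $Z_k=(P_kDU_{k+1})\sigma_k$, which proves the claims about $Z_k$.

For a standard Gaussian vector $G$, let $\Pi$ be the $L^2$ projection onto the orthogonal complement of the affine functions of $G$. Taylor's formula gives $q_k(x)=\mathbb E|\Pi F(x,G)|^2$, where
$$
F(x,G)=\int_0^1(1-s)\,D^2U_{k+1}(x+hb_k+s\sqrt h\,\sigma_kG)[\sigma_kG,\sigma_kG]\,ds.
$$
Thus $q_k$ is bounded in $C_b^\infty$. In $L^2$,
$$F=\tfrac12D^2U_{k+1}(x)[\sigma_kG,\sigma_kG]+\sqrt h\,F_1+O(h),$$
where $F_1$ is odd in $G$ and bounded in $L^2$. Since $\Pi$ preserves parity, the term of order $\sqrt h$ in $q_k$ vanishes. For symmetric $A$, the variance of $\frac12G^\top AG$ is $\frac12|A|^2$. This proves (9).

(iii) For the reference trial, (i) and (2) give $\phi_k=O(h)$ in $C_b^2$. Hence $\delta_k=O(h)$ in $C_b^2$, and the claims follow from (9). ∎

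### C. Proof of Lemma 4

It suffices to treat $i=1$ and iterate. Following an idea of Bismut [17], we perturb the driving noise.

Fix $\varepsilon\in(0,1)$. Put $\ell=\lceil h^\varepsilon j\rceil$, $\tau=\ell h$ and $\xi=X_{j-\ell}$. Then $h^\varepsilon t_j\le\tau\le Ch^\varepsilon$. For a unit vector $\mathbf e\in\mathbb R^n$ and $|s|\le1$, let $X^s$ be the scheme driven by
$$\Delta W_k+sh\tau^{-1/2}\sigma_k(\xi)^\top\mathbf e,\qquad j-\ell\le k<j,$$
with the earlier increments unchanged. Put $F(s)=\psi(X_j^s)$.

Given the past at step $j-\ell$, this shift is deterministic and has bounded Cameron–Martin norm. Hence $\mathbb E|F(s)|=\mathbb E[L_s|\psi(X_j)|]$ for a density $L_s$ with bounded moments of all orders. Splitting at $L_s=h^{-\varepsilon}$ gives, for every $M$,
$$\mathbb E|F(s)|\le h^{-\varepsilon}\mathbb E|\psi(X_j)|+C_Mh^M.$$

The shift adds smooth drift increments whose $C_b^i$ norms sum to $O(\sqrt\tau)$. Differentiating the recursion shows that every $s$-derivative of $X^s_k$ of positive order is $O(\sqrt\tau)$ in every $L^p$. Since $\|X_k-\xi\|_p\le C_p\sqrt\tau$ on the window, the recursion for the first derivative also gives
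$$
\big\|\partial_sX_j^s|_{s=0}-\sqrt\tau\,A\mathbf e\big\|_p\le C_p\tau,
\qquad
A=\frac1\ell\sum_{k=j-\ell}^{j-1}\sigma_k\sigma_k^\top(\xi)\ge c_0I.
$$

For an integer $M$, choose numbers $\kappa_0,\dots,\kappa_M$ such that $\sum_i\kappa_i\pi(i)=\pi'(0)$ for all polynomials $\pi$ of degree at most $M$. With $\lambda=h^\varepsilon$, Taylor's formula gives
$$\mathbb E\Big|F'(0)-\lambda^{-1}\sum_i\kappa_iF(i\lambda)\Big|\le C\lambda^M.$$
Therefore
$$
\mathbb E\big|D\psi(X_j)\,\partial_sX_j^s|_{s=0}\big|\le Ch^{-2\varepsilon}\mathbb E|\psi(X_j)|+Ch^{M\varepsilon}.
$$

Let $\mathbf e$ run through an orthonormal basis. The matrix with columns $\partial_sX_j^s|_{s=0}$ has smallest singular value at least $c_0\sqrt\tau/2$, except on an event of probability $O(\tau^{p/2})$. Consequently,
$$
\mathbb E|D\psi(X_j)|\le Ch^{-5\varepsilon/2}t_j^{-1/2}\,\mathbb E|\psi(X_j)|+Ch^{M\varepsilon-1/2}+Ch^{p\varepsilon/2}.
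$$
Since $\varepsilon$, $M$ and $p$ are arbitrary, the lemma follows. ∎

### D. Proof of Proposition 8

We test the residual on blocks of steps against a sum of truncated quadratic functions of the noise. The feedback correction $\delta$ telescopes over a block, and a function of the two endpoints has little correlation with this sum.

Fix $\tau\in(0,T)$, an integer $\ell\ge1$ and $\varepsilon\in(0,1)$. Since $S$ is bounded, (6)–(8) give
$$
\sum_{t_k\ge\tau}\mathbb Ee_k^2\le C_\tau,\qquad
\sum_{t_k\ge\tau}\mathbb E\big(|\mu_k|^2+|\nu_k|^2\big)\le C_\tau h.\tag{20}
$$
Split the indices with $\tau\le t_k<T$ into blocks $I=\{i,\dots,i+\ell-1\}$, discarding fewer than $\ell$ indices. Write $o_I$ for any quantity bounded in absolute value by
$$C_{\ell,\varepsilon}\Big(\sqrt h+\sum_{k\in I}\mathbb E(e_k+e_k^2)\Big).$$
By (20), $h\sum_I|o_I|\to0$.

On a block, abbreviate $\bar\sigma=\bar\sigma(t_i,X_i)$. For $k\in I$, the Lipschitz bounds and (7) show that each of the following is $o_I$:
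$$
\mathbb E|\phi_k|,\quad\mathbb E|X_k-X_i|,\quad\sqrt h\,\mathbb E(|b_k|+|\sigma_k|),\quad\mathbb E|\sigma_k-\bar\sigma|,\quad\mathbb E|\sigma_k-\bar\sigma|^2.
$$

Let $Q(\xi)$ be $\frac12D^2u(t_i,X_i)[\xi,\xi]$ minus its mean under $N(0,\bar\sigma\bar\sigma^\top)$. Then $\mathbb E_i|Q(\bar\sigma G_i)|^2=q(t_i,X_i)$. Multiply $Q$ by a sufficiently wide smooth even cutoff and center it again. This gives an even, bounded, Lipschitz function $Q_\varepsilon$, depending on $X_i$, such that
$$\mathbb E_iQ_\varepsilon(\bar\sigma G_i)=0,\qquad\mathbb E_i|(Q_\varepsilon-Q)(\bar\sigma G_i)|^2\le\varepsilon.$$
Its bound and Lipschitz constant are at most $C_\varepsilon$. Put $B=\sum_{k\in I}Q_\varepsilon(\bar\sigma G_k)$.

*Step 1: correlation with $\nu$.* Conditionally at step $k$, the variable $Q_\varepsilon(\bar\sigma G_k)$ is orthogonal to affine functions of $G_k$. Expand $u_{k+1}$ around $X_k+hb_k$, with the integral remainder of Appendix B. This gives
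$$
-h^{-1}\mathbb E\langle Q_\varepsilon(\bar\sigma G_k),\nu_k\rangle
=\mathbb E\langle Q_\varepsilon(\bar\sigma G_k),Q(\bar\sigma G_k)\rangle+o_I.
$$
Martingale differences at distinct steps are orthogonal, and $2\langle Q_\varepsilon,Q\rangle-|Q_\varepsilon|^2=|Q|^2-|Q_\varepsilon-Q|^2$. Hence
$$
-2h^{-1}\mathbb E\Big\langle B,\sum_{k\in I}\nu_k\Big\rangle-\mathbb E|B|^2
\ge\ell\big(\mathbb Eq(t_i,X_i)-\varepsilon\big)+o_I.\tag{21}
$$

*Step 2: conditioning on the endpoints.* Let $\bar B=\mathbb E[B\mid X_i,X_{i+\ell}]$. We claim that
$$\mathbb E|\bar B|^2\le C+o_I,\tag{22}$$
with $C$ independent of $\ell$ and $\varepsilon$.

Put $\xi_k=(X_{k+1}-X_k)/\sqrt h$. We have
$$\mathbb E|\bar B|^2=\sup_F\mathbb E\big[2\langle B,F\rangle-|F|^2\big],$$
where $F$ ranges over functions of $(X_i,\sum_{k\in I}\xi_k)$ bounded by $\ell C_\varepsilon$. Replacing $B$ by $\sum_kQ_\varepsilon(\xi_k)$ changes this supremum by $o_I$.

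Given the past, $\xi_k$ has law $N(\sqrt h\,b_k,\sigma_k\sigma_k^\top)$. By ellipticity, its total variation distance from $N(0,\bar\sigma\bar\sigma^\top)$ is at most $C(\sqrt h|b_k|+|\sigma_k-\bar\sigma|)$. Summing over the block shows that the laws of $(X_i,(\xi_k)_{k\in I})$ and $(X_i,(\bar\sigma G_k)_{k\in I})$ are at distance $o_I$. Up to $o_I$, we may therefore compute the supremum with $\xi_k=\bar\sigma G_k$.

In that case the supremum is at most $\mathbb E|\mathbb E[B\mid X_i,\bar G]|^2$, where $\bar G=\ell^{-1/2}\sum_{k\in I}G_k$. Conditioning on $\bar G$ sends a Hermite polynomial of degree $p$ in $G_k$ to $\ell^{-p/2}$ times the same polynomial in $\bar G$. The even, centered function $Q_\varepsilon(\bar\sigma\,\cdot)$ contains only degrees $p\ge2$. Summing the $\ell$ terms thus gives
$$\mathbb E|\mathbb E[B\mid X_i,\bar G]|^2\le\mathbb E|Q_\varepsilon(\bar\sigma G_i)|^2\le C,$$
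which proves (22).

*Step 3: the feedback correction.* Put $\Xi=h^{-1}\sum_{k\in I}(\nu_k-\mu_k)$. By (20) and orthogonality, $h\sum_I\mathbb E|\Xi|^2\le C_\tau$. Since $\nu_k-\mu_k=\delta_{k+1}-\delta_k+h\phi_k$,
$$
\Xi=h^{-1}\big(\delta_{i+\ell}(X_{i+\ell})-\delta_i(X_i)\big)+\sum_{k\in I}\phi_k.
$$
The first term depends only on the endpoints, and $B$ is bounded. Hence $\mathbb E\langle B,\Xi\rangle=\mathbb E\langle\bar B,\Xi\rangle+o_I$. There are at most $H/\ell$ blocks, so (22) and the Cauchy–Schwarz inequality give
$$
h\sum_I|\mathbb E\langle B,\Xi\rangle|\le C_\tau\ell^{-1/2}+o(1).\tag{23}
$$

*Step 4: summation.* By (6),
$$S\ge h\sum_It_i\,\mathbb E|A_I|^2,\qquad A_I=h^{-1}\sum_{k\in I}\mu_k=h^{-1}\sum_{k\in I}\nu_k-\Xi.$$
Use $|A_I|^2\ge-2\langle A_I,B\rangle-|B|^2$ together with (21) and (23). Since $q$ is bounded and Lipschitz, we obtain
$$
S\ge h\sum_{k<H}t_k\,\mathbb Eq(t_k,X_k)-C(\tau+\varepsilon)-C_\tau\ell^{-1/2}-o(1).
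$$
Let $H\to\infty$, then $\ell\to\infty$, and finally $\tau,\varepsilon\to0$. ∎

## References

[1] Y. Wang, Y.-H. Ni, and X. Li, "An optimization-based framework for solving forward-backward stochastic differential equations: Convergence analysis and error bounds," arXiv:2507.15234, 2025.

[2] J. Han, A. Jentzen, and W. E, "Solving high-dimensional partial differential equations using deep learning," *Proc. Natl. Acad. Sci. USA*, vol. 115, 2018.

[3] C. Bender and J. Steiner, "A posteriori estimates for backward SDEs," *SIAM/ASA J. Uncertain. Quantif.*, vol. 1, 2013.

[4] J. Han and J. Long, "Convergence of the deep BSDE method for coupled FBSDEs," *Probab. Uncertain. Quant. Risk*, vol. 5, 2020.

[5] C. Reisinger, W. Stockinger, and Y. Zhang, "A posteriori error estimates for fully coupled McKean–Vlasov forward-backward SDEs," *IMA J. Numer. Anal.*, vol. 44, 2024.

[6] B. Negyesi, Z. Huang, and C. W. Oosterlee, "Generalized convergence of the deep BSDE method: A step towards fully-coupled FBSDEs and applications in stochastic control," arXiv:2403.18552, 2024.

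[7] C. Bender and B. S. Flierl, "A deep BSDE method for a class of strongly coupled FBSDEs," arXiv:2609.29285, 2026.

[8] X. Zhang, "Convergence and sharp rates for adaptive time discretization of fully coupled forward–backward SDEs," arXiv:2612.34219, 2026.

[9] Y. Wang, Y.-H. Ni, and X. Li, "Solving coupled nonlinear forward-backward stochastic differential equations: An optimization perspective with backward measurability loss," arXiv:2310.13562, 2023.

[10] J. Ma, Z. Wu, D. Zhang, and J. Zhang, "On well-posedness of forward–backward SDEs—A unified approach," *Ann. Appl. Probab.*, vol. 25, 2015.

[11] A. Fromm and P. Imkeller, "Existence, uniqueness and regularity of decoupling fields to multidimensional fully coupled FBSDEs," arXiv:1310.0499, 2013.

[12] D. Bertsimas, L. Kogan, and A. W. Lo, "When is time continuous?" *J. Financ. Econ.*, vol. 55, 2000.

[13] S. Park and S. Tu, "Integration matters for learning PDEs with backward SDEs," arXiv:2505.01078, 2025.

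[14] Y. Jia and X. Y. Zhou, "Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach," *J. Mach. Learn. Res.*, vol. 23, 2022.

[15] K. Andersson, A. Andersson, and C. W. Oosterlee, "Convergence of a robust deep FBSDE method for stochastic control," *SIAM J. Sci. Comput.*, vol. 45, 2023.

[16] D. Talay and L. Tubaro, "Expansion of the global error for numerical schemes solving stochastic differential equations," *Stochastic Anal. Appl.*, vol. 8, 1990.

[17] J.-M. Bismut, "Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981.
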